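# A Square-Root Law for the Switching Period of a High-Gain Distributed Observer over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a periodic undirected network must switch for the distributed observer studied by Wang and Guay to track an unstable, jointly observable plant. We consider guarantees that depend only on the coupling gain $\gamma$, the number $N$ of agents, the norm of the plant matrix and the observability margin of the averaged network. They must hold in every state dimension and for any number of switchings per period. For large $\gamma$, a period of order $\gamma^{-1/2}$ is always short enough. Our main result is that no smaller exponent works for all $N$. For each $\varepsilon>0$, there is a number of agents, independent of $\gamma$, for which the observer can diverge at period $\gamma^{-1/2+\varepsilon}$ although the averaged observer converges. For each fixed $N$ some exponent below $1/2$ suffices, and a period independent of the gain suffices exactly when $N\le4$.

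## 1. Introduction

A distributed observer lets a group of agents reconstruct the state of a plant that none of them can observe alone. On a fixed connected network, the design of Kim, Lee and Shim (2020) achieves this once a single coupling gain $\gamma$ is large enough. The agents therefore need only a conservative estimate of the required gain.

Work on switching networks falls into three groups. The first restricts the plant or the graphs, by assuming neutral stability (Liu and Huang, 2022) or connectivity at every instant (Wang, Liu, Anderson and Morse, 2022). The second changes the algorithm, for instance by tracking the age of information (Mitra, Richards, Bagchi and Sundaram, 2020). The third keeps the observer and relies on fast switching. Wang and Guay (2023) show by averaging that it then tracks unstable plants, even if the network is never connected. When the plant commutes with the coupling matrices, Koo, Lee and Shim (2026) reduce stability to the decay rate of the coupling dynamics. They note that a larger gain need not make this rate large.

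Theorem 1 of Wang and Guay (2023) is worded with one period bound for all large gains, but its proof chooses the bound after the gain. On directed networks this order cannot be reversed (Section 4). On undirected networks the coupling is dissipative, and one might expect extra gain to be harmless.

Two earlier results bear on this question. For general persistently excited gradient flows of period $T$, the contraction per period can be as small as order $1/(\gamma T)$ (Chitour, Mason and Prandi, 2020). This suggests the scale $T\approx\gamma^{-1/2}$. Those flows, however, may use a continuum of matrices, whereas a network has a fixed number of links. On the other hand, a fixed number of projections can turn a vector with arbitrarily small loss of norm (Paszkiewicz, 2012; Kopecká and Müller, 2014; Kopecká and Paszkiewicz, 2015). Those results are qualitative and have no network structure.

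This paper studies the largest period $T_N(\gamma)$ that is safe for all undirected periodic networks of $N$ agents and all plants with given bounds on norm and observability margin. For large $\gamma$ we prove the following.

1. $T_N(\gamma)\ge c\gamma^{-\beta_N}$ for some $\beta_N<1/2$.
2. $T_N(\gamma)\le\gamma^{-1/2+\varepsilon}$ whenever $N\ge N_0(\varepsilon)$.
3. $T_N(\gamma)$ stays bounded away from zero if and only if $N\le4$.

The second statement is the main result. We first show that a bounded number of reflections can turn a vector almost as efficiently as an unlimited number. We then realize this motion on a network, where a disconnected agent is left behind and must be collected. The examples concern this particular observer. Their state dimension and number of switchings depend on $\gamma$.

Section 2 states the problem and proves the preparatory lemmas. Section 3 contains the theorems, Section 4 a directed example, and Section 5 the conclusion.

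**Notation:** All spaces are real, Euclidean and finite dimensional. Vector and operator norms are written $|\cdot|$ and $\|\cdot\|$. For a subspace $W$, $P_W$ is the orthogonal projection onto $W$, $Q_W=I-P_W$, and $R_W=I-2Q_W$ is the reflection in $W$. The symbol $\otimes$ denotes the Kronecker product.

## 2. Problem Formulation and Assumptions

Consider the plant
$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n,\quad i=1,\dots,N, \tag{1}$$
with $N\ge2$. Let $U_i$ be the unobservable subspace of $(C_i,A)$. The observer is
$$\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)+\gamma P_{U_i}\sum_j a_{ij}(t)(\hat x_j-\hat x_i), \tag{2}$$
where $L_i$ has range in $U_i^\perp$ and stabilizes the locally observable part of the error.

**Assumption 1.** The weights $a_{ij}=a_{ji}\in[0,1]$ are piecewise constant and $T$-periodic. Their averages $\bar a_{ij}$ define a connected graph.

On $\mathcal U=U_1\times\dots\times U_N$, define symmetric operators $H_{ij}$ and $H(t)$ by
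$$\langle z,H_{ij}z\rangle=|z_i-z_j|^2,\qquad H(t)=\sum_{i<j}a_{ij}(t)H_{ij}.$$
Then $\|H_{ij}\|\le2$ and $\|H(t)\|\le N$. Write $h$ for the quadratic form of $H$, and $\bar h$ for its time average.

The space $\mathcal U$ is invariant under the error dynamics, and the error components orthogonal to it decay exponentially. Hence (2) converges exponentially if and only if
$$\dot z=\big(I_N\otimes A-\gamma H(t)\big)z,\qquad z\in\mathcal U, \tag{3}$$
is exponentially stable (Wang and Guay, 2023, Lemma 7; Koo et al., 2026, Proposition 1).

**Assumption 2.** $\|A\|\le1$, and $\bar h(z)\ge\lambda|z|^2$ on $\mathcal U$.

**Remark 1.** The first condition fixes the unit of time. Under Assumption 1, the second holds for some $\lambda>0$ exactly when (1) is jointly observable. The averaged observer converges whenever $\gamma>1/\lambda$.

Throughout, we fix a margin $0<\lambda\le1/(4N^2)$. A plant and network satisfying both assumptions are called *admissible*. Let $T_N(\gamma)$ be the supremum of all $T_0$ such that (2) converges exponentially for every admissible instance with $T<T_0$, in every dimension $n$.

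In the time $s=\gamma t$, the coupling dynamics over one period are
$$\frac{dz}{ds}=-Hz,\qquad 0\le s\le\tau=\gamma T. \tag{4}$$
For a solution, let $D=\int h(z)\,ds$ be its *dissipation* and $R$ the diameter of its trajectory. The *load* of a link on an interval is $\int a_{ij}\,ds$. If $|z(0)|=1$, then $|z(\tau)|^2=1-2D$. Comparing $z$ with the constant $z(0)$ in the seminorm $(\int h)^{1/2}$ gives, under Assumption 2,
$$\sqrt\lambda\le\sqrt{D/\tau}+\sqrt N\,R. \tag{5}$$

The first two lemmas bound the dissipation from below. Estimates of displacement by dissipation were used for products of projections by Sakai (1995).

**Lemma 1.** *Let $\tau\ge1$, and let (4) use at most $K$ links, with weights in $[0,1]$. On every interval of length at most $\tau$,*
$$R^2\le c_K\tau^{\theta_K}D,\qquad \theta_K=1-(2/3)^K,$$
*where $c_K\ge1$ depends only on $K$.*

*Proof:* The case $K=0$ is trivial. For the induction step, put $\Gamma=c_{K-1}\tau^{\theta_{K-1}}$. Cut the interval into $m\ge0$ full pieces, on which the smallest of the $K$ loads equals 1, and a remainder on which it is less than 1.

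Consider a piece with dissipation $D'$, and a link $e$ with load at most 1 on it. Let $z'$ solve the system without $e$ from the same initial state, and let $h'$ be the form of that system. The omitted term has integral
$$\int a_e|H_ez|\,ds\le\sqrt{2D'}.$$
Hence $|z-z'|\le\sqrt{2D'}$, and the energy identity for $z-z'$ gives $\int h'(z-z')\le2D'$. So $z'$ dissipates at most $6D'$. By induction, $z$ has squared diameter $O(\Gamma D')$ on the piece. Summing over the pieces yields
$$R^2=O\big((m+1)\Gamma D\big).$$
This settles the case $m=0$.

If $m\ge1$, some full piece has $D'\le D/m$. Each link satisfies $|z_i-z_j|^2\le D'$ at some time in that piece. Any value $y$ of $z$ on the piece therefore satisfies $h(y)=O(\Gamma D/m)$, whatever the weights. Since
$$\Big|\tfrac12\tfrac{d}{ds}|z-y|^2\Big|\le h(z)+\sqrt{h(z)h(y)},$$
we obtain
$$R^2=O\big(D+D\sqrt{\tau\Gamma/m}\big).$$
Finally, $\min\{m\Gamma,\sqrt{\tau\Gamma/m}\}\le(\tau\Gamma^2)^{1/3}$ and $\theta_K=(1+2\theta_{K-1})/3$. $\square$

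**Lemma 2.** *Under Assumptions 1 and 2, let $N\le4$, $\tau\ge1$ and $|z(0)|=1$. Then $D\ge c$, where $c>0$ depends only on $\lambda$.*

*Proof:* We do not use connectivity, so we may add isolated agents with $U_i=\{0\}$ and take $N=4$. Assume $D\le1/4$, and put $r=\sqrt\lambda/10$. Then $\bar h(z(s))\ge\lambda/2>24r^2$. So at every time, some two of the vectors $z_i$ are more than $2r$ apart.

Call a triple of agents *tight* if its vectors have diameter at most $r$. At most one triple is tight at any time.

Suppose that some triple is tight at every time. The sets of times at which the different triples are tight are closed and disjoint. So one triple, say $\{1,2,3\}$, is always tight. Agent 4 is then always farther than $r$ from the others, which gives $\sum_j\bar a_{4j}\le D/r^2$. Thus
$$\lambda\le\bar h(z(0))\le3r^2+2D/r^2,$$
which bounds $D$ below.

Otherwise, no triple is tight at some time $s_0$. The pairs at distance at most $r/2$ at that time are disjoint, so their operators $H_{ij}$ commute. Let $\mathcal I$ be the maximal interval around $s_0$ on which $|z(s)-z(s_0)|\le r/8$. On $\mathcal I$, all other pairs are at least $r/4$ apart. The norm of their contribution to $dz/ds$ therefore has integral at most $\phi=6D/r$.

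Consequently, for $s_1<s_2$ in $\mathcal I$, there is an $X\succeq0$ with $|z(s_2)-e^{-X}z(s_1)|\le\phi$. Using $|e^{-X}v-v|^2\le|v|^2-|e^{-X}v|^2$, we get
$$|z(s_2)-z(s_1)|\le\phi+\sqrt{2D+2\phi}.$$
If $D$ is small in terms of $r$, the right side is less than $r/8$. Then $\mathcal I=[0,\tau]$ and $R\le r/8$. Now (5) gives $\sqrt\lambda\le\sqrt D+r/4$, which again bounds $D$ below. $\square$

The remaining lemmas prepare the examples. A *flip* of length $p$ and width $\delta$ consists of unit vectors $\xi_0,\dots,\xi_p$ and subspaces $W_1,\dots,W_p$, called *mirrors*, such that
$$\xi_t=R_{W_t}\xi_{t-1},\qquad \operatorname{dist}(\xi_t,W_t)\le\delta,\qquad \xi_p=-\xi_0.$$
Necessarily $p\ge1/\delta$. We aim to approach this length with a bounded number of distinct mirrors.

A flip is *$(k,\beta)$-coded* if there are at most $k$ matrices $0\preceq G_i\preceq I$ with the following property. Each mirror is the kernel of a sum of some of the $G_i$, and the nonzero eigenvalues of that *coding sum* are at least $\beta$.

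The next lemma tilts the mirrors into separate directions, a device from Paszkiewicz (2012), and labels them in binary.

**Lemma 3.** *A flip of length $p$ and width $\delta\le1/2$ with at most $K$ distinct mirrors, where $K\ge2$, yields a $(4\lceil\log_2K\rceil,\delta^2/K)$-coded flip of length $3p$ and width $\delta$.*

*Proof:* List the mirrors as $V_1,\dots,V_K\subset E$. Let $e_0,\dots,e_K$ be orthonormal, put $\vartheta=\arcsin\delta$, and set
$$\psi_a=e_0\cos\vartheta+e_a\sin\vartheta,\qquad \varphi_a=e_0\cos2\vartheta+e_a\sin2\vartheta.$$
Replace each step $\xi\mapsto\xi'=R_{V_a}\xi$ by
$$\xi\otimes e_0\mapsto\xi\otimes\varphi_a\mapsto\xi'\otimes\varphi_a\mapsto\xi'\otimes e_0.$$
The mirrors are $E\otimes\psi_a$, $V_a\otimes\varphi_a$ and $E\otimes\psi_a$, and the width is still $\delta$.

Each of the two families of mirrors has the form $\{F_a\otimes\chi_a\}$, where the $e_a$-coordinate of $\chi_a$ is at least $\delta$. Give the indices distinct binary strings of length $\lceil\log_2K\rceil$. For each family, let $Y_{i,j}$ be the span of the members whose $i$th bit is $j$. The coding matrices are the $Q_{Y_{i,j}}$.

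Write $v=v^\perp+\sum_bv_b\otimes\chi_b$, with $v_b\in F_b$ and $v^\perp$ orthogonal to the family. If $a$ has bits $a_i$, inspection of the $e_b$-coordinates gives
$$\sum_i\operatorname{dist}(v,Y_{i,a_i})^2\ge|v^\perp|^2+\delta^2\sum_{b\ne a}|v_b|^2\ge\frac{\delta^2}{K}\operatorname{dist}(v,F_a\otimes\chi_a)^2.$$
The left side vanishes on $F_a\otimes\chi_a$, so it is the form of a valid coding sum. $\square$

The key step is to compose two flips so that their widths multiply but their eigenvalue bounds do not.

**Lemma 4.** *Let $\mathcal F$ be a $(k,\beta)$-coded flip of length $p$ and width $\delta<1$. Let $\mathcal F'$ be a $(k',\beta')$-coded flip of length $p'$ and width $\delta'$. For every integer $m\ge1$, there is a flip of length at most $4mpp'$ and width $\delta\delta'$ that is*
$$\Big(4m(k+k'),\ \tfrac16\delta^{2/m}\min\{\beta,\beta'\}\Big)\text{-coded}.$$

*Proof:* Let $E=\mathbb R\xi_0\oplus E_0$ be the space of $\mathcal F$, and $E'$ that of $\mathcal F'$. We work in $E'\otimes(\mathbb R^3\oplus E_0)$. Let $u,u_0,u_1$ be an orthonormal basis of $\mathbb R^3$.

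Consider one step $y\mapsto R_{W'}y$ of $\mathcal F'$, with coding sum $S'$. We reproduce it on $y\otimes u$ by passing through vectors
$$P_{W'}y\otimes u+Q_{W'}y\otimes\zeta, \tag{6}$$
where the unit vector $\zeta$ moves from $u$ to $-u$.

For $0\le j\le m$, put
$$r_j=\delta^{1-j/m},\qquad v_j^\pm=\pm\sqrt{1-r_j^2}\;u+r_ju_{j\bmod2}.$$
The vector $\zeta$ visits, in order,
$$u,\ v_0^+,\ \dots,\ v_m^+=v_m^-,\ \dots,\ v_0^-,\ -u.$$
The first and last moves have length at most $2\delta$. Each is a single reflection with coding sum $S'\otimes gg^T$, where $g$ is the unit direction of the move.

Write any other move as $c+\varrho b\mapsto c-\varrho b$, where $c\perp b$, $|b|=1$ and $0<\varrho<1$. Let $g\in\mathbb R^3$ be a unit normal to $c$ and $b$. Up to order and signs, the endpoints have coordinates $(c_1,r,0)$ and $(c_2,0,r')$, where $c_1,c_2\ge0$ and $r'/r=\delta^{-1/m}$. Then $g$ is parallel to $(rr',-c_1r',-c_2r)$, whose norm is at most $\sqrt2\,r'$. Hence
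$$|\langle g,u\rangle|\ge r/\sqrt2,\qquad |\langle b,u\rangle|\le(1-c_2)/r'\le r'.$$
So $\nu=\langle b,u\rangle/\langle g,u\rangle$ satisfies $1+\nu^2\le\omega:=3\delta^{-2/m}$.

Identify $\xi_0$ with $b$, so that $E=\mathbb Rb\oplus E_0$. For $\zeta=\alpha c+sg+w$ with $w\in E$, define
$$M\zeta=w-\nu sb.$$
Then $Mu=0$, $\|M\|^2\le\omega$, and $M$ is the identity on $E$. For a step of $\mathcal F$ with mirror $W$ and coding sum $S$, use the coding sum
$$S'\otimes gg^T+\omega^{-1}I\otimes M^TSM. \tag{7}$$

On an eigenspace of $S'$ with eigenvalue $\mu$, the form of (7) on the second factor is
$$\mu s^2+\omega^{-1}\langle M\zeta,SM\zeta\rangle\ge\mu s^2+\beta d^2/\omega,\qquad d=\operatorname{dist}(M\zeta,W).$$

- If $\mu=0$, its kernel is $M^{-1}W$, which contains $u$. Subtracting the component of $M\zeta$ orthogonal to $W$ shows that $\zeta$ is within $d$ of this kernel.
- If $\mu\ge\beta'$, its kernel is $\mathbb Rc\oplus W$. The squared distance of $\zeta$ to it is $s^2+\operatorname{dist}(w,W)^2\le2\omega s^2+2d^2$.

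Thus the nonzero eigenvalues of (7) are at least $\min\{\beta,\beta'\}/(2\omega)$.

Reflection in the kernel of (7) fixes the first term of (6). In the second term it maps $\zeta=c+\varrho\xi_{t-1}$ to $c+\varrho\xi_t$. The distance to the mirror is at most $\delta\delta'$, and the $p$ steps complete the move.

In total there are $p'(2mp+2)$ steps and at most $(2m+2)k'+2mk$ coding matrices. $\square$

The next lemma removes the coding by the compute and uncompute method of Bennett (1973).

**Lemma 5.** *A $(k,\beta)$-coded flip with $\beta\le1$, length $p\ge3$ and width $\delta$ yields a flip with at most $k+4$ distinct mirrors, width $3\delta$ and length at most $20k^3\beta^{-1}p\ln p$.*

*Proof:* Replace each $G_i$ by the projection $Q_i\succeq G_i$ onto its range. This preserves the kernels of the coding sums and the bound $\beta$.

Fix a mirror $W$. Let $\Pi$ be the product of the factors $I-Q_i$ over its coding sum. For $v\in W^\perp$, let $d_i$ be the successive displacements in forming $\Pi v$. Then $\sum|d_i|^2=|v|^2-|\Pi v|^2$ and $|Q_iv|\le\sum_l|d_l|$. Hence
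$$\beta|v|^2\le k^2\big(|v|^2-|\Pi v|^2\big).$$
Since $W^\perp$ is invariant, $|\Pi^rv|\le|v|/p$ for $r=\lceil2k^2\beta^{-1}\ln p\rceil$.

Append to the space a cyclic tape of $kr$ cells, each a copy of the space and initially zero. We use $k+3$ symmetric orthogonal maps, which are therefore reflections:

- for each $i$, the exchange of the $Q_i$-components of the main vector and cell 0;
- the cell permutations $j\mapsto-j$ and $j\mapsto1-j$, whose product shifts the tape;
- the negation $\Xi$ of the whole tape.

Let $V$ perform one exchange and one shift for each factor of $\Pi^r$. Then $V(v,0)$ has main component $\Pi^rv$. All these maps fix $W\times\{0\}$. For $v\in W^\perp$,
$$\Xi V(v,0)=-V(v,0)+2(\Pi^rv,0).$$
So for $W=W_t$, the product $V^{-1}\Xi V$ maps $(\xi_{t-1},0)$ to within $2\delta/p$ of $(\xi_t,0)$.

Replace every step by this product of at most $6kr+1$ reflections. The maps are isometries, so the accumulated error is at most $2\delta$. During the $t$th product, the state is within $3\delta$ of $(P_{W_t}\xi_t,0)$, which lies in every mirror then used. One last hyperplane reflection corrects the endpoint to $(-\xi_0,0)$. The length is at most $p(6kr+1)+1$. $\square$

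**Lemma 6.** *For every $\varepsilon>0$ there is a $K$ with the following property. For each $\delta\in(0,1]$, some flip of width $\delta$ has length at most $4\delta^{-1-\varepsilon}$ and at most $K$ distinct mirrors.*

*Proof:* We find an absolute constant $B$ for which the following claim holds. For all integers $J\ge B$ and all real $s\ge0$, there is a flip of width $2^{-s}$ with at most $2^{J^3+2}$ distinct mirrors and
$$\log_2(\text{length})\le(1+B/J)s+2.$$
Taking $J\ge B/\varepsilon$ as well then proves the lemma. We use induction on $\lceil s\rceil$, for all $J$ simultaneously.

If $s\le J^3$, rotate a planar vector through $\pi$ in $\lceil2^s\pi/2\rceil\le2^{s+2}$ equal steps. Use the bisecting lines as mirrors.

If $s>J^3$, put $s'=(s+2)/J\le s-1$ and $\delta=2^{-s'}$. The claim for $(2J,s')$ gives a flip of width $\delta$ and length $p$, with
$$\log_2p\le\Big(1+\frac B{2J}\Big)s'+2\le4s'.$$
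It has at most $\min\{p,2^{8J^3+2}\}$ distinct mirrors. Lemma 3 turns it into a $(40J^3,\delta^2/p)$-coded flip $\mathcal F$.

Starting from $\mathcal F'=\mathcal F$, apply Lemma 4 with $m=J$ a total of $J-1$ times, each time taking the previous result as $\mathcal F'$. This gives a $(k,\beta)$-coded flip of width $\delta^J$ and length at most $(12Jp)^J$, where
$$k=40J^3(8J)^J,\qquad\beta=6^{-J}\delta^4/p.$$

Now apply Lemma 5. The width becomes $3\delta^J\le2^{-s}$. The number of distinct mirrors is at most $k+4\le2^{J^3}$ if $B$ is large. The binary logarithm of the length is at most
$$J\log_2p+O(J\log J)+O(s')\le\Big(1+\frac B{2J}\Big)s+\frac{cs}{J}.$$
Here we used $s>J^3$, and $c$ is an absolute constant that does not depend on $B$. Choosing $B\ge2c$ closes the induction. $\square$

**Remark 2.** Lemma 6 gives a quantitative form of the projection results cited in Section 1. Put $\zeta_0=\xi_0$, $\zeta_t=P_{W_t}\zeta_{t-1}$ and $e_t=\zeta_t-\xi_t$. Then
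$$|e_t|^2\le|e_{t-1}|^2-|Q_{W_t}e_{t-1}|^2+\delta^2.$$
Hence $|\zeta_p+\xi_0|^2\le p\delta^2$ and $1-|\zeta_p|^2\le4p\delta^2=O(p^{-1+2\varepsilon})$. By the Cauchy–Schwarz inequality, any $p$ projections that nearly reverse a unit vector lose at least order $1/p$.

## 3. Main Results

### 3.1. Periods That Guarantee Convergence

**Theorem 1.** *Let $\theta=1-(2/3)^{N(N-1)/2}$ if $N\ge5$, and $\theta=0$ if $N\le4$. There are $c,\gamma_0>0$, depending only on $N$ and $\lambda$, such that*
$$T_N(\gamma)\ge c\,\gamma^{-\theta/(1+\theta)}\qquad\text{for all }\gamma\ge\gamma_0.$$
*The exponent $\theta/(1+\theta)$ is less than $1/2$.*

*Proof:* Take a solution of (4) with $|z(0)|=1$. If $\tau\le1$, the Cauchy–Schwarz inequality gives $R^2\le N\tau D$, and (5) gives $D\ge\lambda\tau/(N+1)^2$. If $\tau\ge1$, use Lemma 1 with (5), or Lemma 2. In all cases
$$D\ge d:=c'\min\{\tau,\tau^{-\theta}\}$$
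for a constant $c'\in(0,1]$. So the transition matrix of (4) has norm at most $1-d$.

The flow of (4) is nonexpansive and $\|A\|\le1$. By variation of constants, the transition matrix of (3) over one period has norm at most $1-d+(e^T-1)$. This is less than 1 if $2T<d$. That condition holds when $\gamma>2/c'$ and $T^{1+\theta}<c'\gamma^{-\theta}/2$. $\square$

### 3.2. Optimality of the Exponent One Half

The examples are stars with hub $0$ and leaves $1,\dots,k$, whose subspaces are $U_0,\dots,U_k$. A *chain* of cost $\kappa=p\sigma^2>0$ consists of points $y^0,\dots,y^p\in U_0\times\dots\times U_k$ and forms
$$h_t(v)=\sum_ac_{ta}|v_0-v_a|^2,\qquad c_{ta}\ge0,$$
such that, for every $t$ and every $v$ in this product space,
$$h_t(y^{t-1})\le\sigma^2,\qquad h_t(y^t)\le\sigma^2,\qquad\langle y^t-y^{t-1},v\rangle^2\le\sigma^2h_t(v). \tag{8}$$
The load of leaf $a$ is $\sum_tc_{ta}$.

**Lemma 7.** *Suppose that a chain has cost $\kappa\le1/42$ and all its loads equal $\ell$. Suppose that the hub vectors $y_0^0$ and $y_0^p$ have norms at least 1 and span lines at an angle of at least $\pi/3$. Let*
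$$N\ge k+3,\qquad\gamma T=2(N-1)\ell,\qquad T>42\kappa.$$
*Then (3) has an exponentially growing solution for some admissible instance with $A=I$. Its network is a star with exactly one link, of weight 1, present at each instant.*

*Proof:* Add one leaf with subspace $\mathbb Ry_0^p$ and constant value $y_0^p$. Fill up to $N$ agents with leaves having subspace $\mathbb Ry_0^0$ and constant value $y_0^0$. Link these leaves to the hub with weight $\ell$ in a stationary step, at the end or the beginning of the chain respectively. The added steps satisfy (8) with $\sigma=0$.

Let $H_t$ be the operator of $h_t$. Starting from $z=y^0$, run $\dot z=-H_tz$ for unit time at each step. Let $y$ interpolate the chain linearly, and put $e=z-y$. By convexity $h_t(y)\le\sigma^2$, so (8) gives
$$\tfrac12\tfrac d{ds}|e|^2\le-h_t(e)+2\sigma\sqrt{h_t(e)}\le-\tfrac12h_t(e)+2\sigma^2.$$
Thus $\int h_t(e)\le4\kappa$ over the whole chain, and $|z|^2$ decreases by $2\int h_t(z)\le20\kappa$. Since $|y^0|\ge1$, the product of the $e^{-H_t}$ has squared norm at least $1-20\kappa$.

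By the Lie product formula, we can approximate each factor by single-link factors with the same loads. We obtain a schedule of duration $(N-1)\ell$ whose transition matrix $\Psi$ satisfies
$$\|\Psi\|^2\ge1-21\kappa\ge e^{-42\kappa}.$$

Let one period, in the time $s=\gamma t$, consist of this schedule followed by its time reversal. Take $A=I$ and $C_i=Q_{U_i}$, so that the $U_i$ are the unobservable subspaces. The transition matrix of (3) over one period is $e^T\Psi^T\Psi$. It has the eigenvalue $e^T\|\Psi\|^2>1$.

It remains to check the margin. Put $S=\sum_a|v_0-v_a|^2$, summed over all $N-1$ leaves. The two added lines give $S\ge|v_0|^2/2$. Hence
$$|v|^2\le(2N-1)|v_0|^2+2S\le4NS,$$
and $\bar h(v)=S/(N-1)\ge|v|^2/(4N^2)$. $\square$

A flip does not yet give a chain. If each mirror is assigned to a leaf, that leaf stays where it was last used, and reconnecting it elsewhere is costly. The next lemma removes this obstacle.

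Fix an even integer $J\ge6$. For $0<\rho\le1/2$, put $\delta=\rho^J$ and $\eta=\rho^2$. In the rest of this subsection, the constants in $O(\cdot)$ depend only on $J$.

A *route* consists of:

- unit vectors $x_0,\dots,x_p$ in a space $E$, with $x_0\perp x_p$, $p=O(\rho^{-J-1})$ and $|x_t-x_{t-1}|=O(\delta)$;
- $O(1)$ labels $a$, each with a subspace $U_a\subset E$;
- for each step $t$, a set $S_t$ of *active* labels and vectors $f_{ta}\perp U_a$ such that
$$\operatorname{dist}(x_t,U_a)=O(\delta)\quad(a\in S_t),\qquad x_t-x_{t-1}=\sum_{a\in S_t}f_{ta}. \tag{9}$$

A label $a$ is *carried* if $|f_{ta}|=O(\delta/\eta)$ and each of its active steps begins exactly where its previous active step ended. It is *loose of depth $i$* if $|f_{ta}|=O(\delta)$ and the whole route stays within $O(\eta^i)$ of $U_a$.

**Lemma 8.** *There is a route in which every label is carried.*

*Proof:* Apply Lemma 6 with $\varepsilon=1/J$. For $0\le j\le J$, it gives a flip $\mathcal F_j$ of width $\rho^j$ and length at most $4\rho^{-j-1}$, with $O(1)$ distinct mirrors. Embed these flips in one space $F$ with a common initial vector $u$.

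From $\mathcal F_J$ we get a first route, with points $(\xi_t,1)/\sqrt2$ and subspaces $W\oplus\mathbb R$. All its labels are loose of depth 0.

We show how to replace one loose label $a$ of depth $i$ by two carried labels and $O(1)$ loose labels of depth $i+1$. All other labels keep their status, and the length grows by a factor $O(1)$. After $O(1)$ replacements, every loose label has depth $J/2$. Since $\eta^{J/2}=\delta$, these labels can be declared active at all steps, with zero added contribution. They are then carried, which proves the lemma.

*New subspaces.* Put $Q=Q_{U_a}$ and $G=P_{U_a}+\sqrt{1-\eta^2}\,Q$. In $E\oplus(U_a^\perp\otimes F)$, define
$$[x,\xi]=(Gx,\ \eta Qx\otimes\xi).$$
For unit $\xi$, this is an isometry in $x$. Call $\Sigma_\pm=\{[x,\pm u]:x\in E\}$ the two *sheets*. The labels of the new route are:

- each old label $b\ne a$, with subspace $GU_b\oplus(U_a^\perp\otimes F)$;
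- labels $a_+,a_-,a_0$, with subspaces $\Sigma_+,\Sigma_-,\Sigma_+$;
- a crossing label with subspace $E\oplus(U_a^\perp\otimes W)$ for each mirror $W$ of the flips $\mathcal F_j$.

Every point of the new route will have the form $[x_t,\xi]$ with $|\xi|=1$. Its distance to the subspace of $b$ is at most $\operatorname{dist}(x_t,U_b)$. Its distance to the subspace of each new label is at most $2\eta|Qx_t|=O(\eta^{i+1})$.

*Lifted steps.* For $f\perp U_b$, write
$$[f,\pm u]=(G^{-1}f,0)+\big((G-G^{-1})f,\ \pm\eta Qf\otimes u\big).$$
The first term is orthogonal to the new subspace of $b$. The second is orthogonal to $\Sigma_\pm$ and has norm $O(\eta|f|)$. So an old step without $a$ can be traversed on either sheet, in either direction. It uses its old labels and one label of that sheet, whose contribution is $O(\delta)$.

If $a$ is active, the lifted step is within $O(\delta)$ of both sheets. For $f\perp U_a$, the vectors
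$$\big(\eta f,\ \mp\sqrt{1-\eta^2}\,f\otimes u\big)$$
are orthogonal to $\Sigma_\pm$ respectively. The vector $[f,u]$ is a combination of these two, with coefficients $O(1/\eta)$. Such a step can therefore be traversed on $\Sigma_+$, with $a_+$ and $a_-$ in place of $a$.

*Crossings.* To move between $[x,u]$ and $[x,-u]$, run $\mathcal F_j$ forward or backward in the second argument, using the crossing labels. Choose the least $j\ge0$ with $\rho^j\eta|Qx|\le\delta$. Then $j\le J$, the steps have length at most $2\delta$, and (9) holds.

If $j=0$, there are $O(1)$ steps, since Lemma 6 gives $\mathcal F_0$ length at most 4. Otherwise, minimality of $j$ and $\eta=\rho^2$ give $\rho^{-j-1}<|Qx|/\delta$. A crossing thus takes $O(1+|Qx|/\delta)$ steps. An old label $b$ with $\operatorname{dist}(x,U_b)=O(\delta)$ may be kept active throughout it, with zero contribution.

*The new route.* Traverse the old steps in order on $\Sigma_+$. Keep $a_+$ active in all of them, and $a_-$ active in those where $a$ was active.

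A *gap* is a nonempty stretch of steps between two consecutive uses of $a$. After traversing a gap, and before continuing, insert two further passes.

1. Retrace the gap backward on $\Sigma_+$, using $a_0$ as the sheet label.
2. Cross to $\Sigma_-$, traverse the gap forward on $\Sigma_-$, and cross back. Keep $a_-$ active throughout. This is allowed because $|Qx|=O(\delta)$ at both ends of the gap.

For each old carried label $b$ used in the gap, insert two round trips into pass 2.

- Just before the first step that uses $b$, cross to $\Sigma_+$ without $b$ and return with it.
- Just after the last step that uses $b$, cross to $\Sigma_+$ with $b$ and return without it.

No other carried label is active during a round trip, including $a_+$ and $a_-$.

The label $a_+$ follows the old route on $\Sigma_+$, so it is carried. Pass 2 takes $a_-$ from the start of each gap to its end, so $a_-$ is carried. An old carried label $b$ is returned by pass 1 to the point of $\Sigma_+$ where its first use in the gap began. Pass 2 collects it there and leaves it at the point of $\Sigma_+$ where its last use ended. So $b$ remains carried. The old loose labels keep their depth, while $a_0$ and the crossing labels are loose of depth $i+1$.

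Finally, $|Qx_t|=O(l\delta)$ throughout a gap of $l$ steps. Each of its $O(1)$ crossings therefore takes $O(l)$ steps. The length grows by a factor $O(1)$, and the endpoints $[x_0,u]$ and $[x_p,u]$ are orthogonal. $\square$

**Theorem 2.** *For every $\varepsilon>0$ there is an $N_0$ with the following property. Fix $N\ge N_0$. For all sufficiently large $\gamma$ and every $T\ge\gamma^{-1/2+\varepsilon}$, the error of (2) grows exponentially for some admissible instance of period $T$ and some initial condition. In particular,*
$$T_N(\gamma)\le\gamma^{-1/2+\varepsilon}.$$
*The instance has $A=I$ and a star network with one link of weight 1 present at each instant.*

*Proof:* Choose an even $J\ge\max\{6,3/\varepsilon\}$, and put $\rho=\gamma^{-1/(2J)}$. Take the route of Lemma 8, discarding unused labels. Give the hub the subspace $U_0=E$, and introduce one leaf for each label. The number $k$ of leaves is bounded in terms of $J$, so we can choose $N_0\ge k+3$ independently of $\gamma$.

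Let the hub follow the route. A leaf is at $P_{U_a}x$ while it is active and the hub is at $x$. Otherwise it stays fixed. This is consistent because every label is carried. Use the forms
$$h_t(v)=\sum_{a\in S_t}|v_0-v_a|^2.$$
By (9), $h_t$ is $O(\delta^2)$ at both ends of step $t$. With $\Delta=x_t-x_{t-1}$, we have
$$\langle y^t-y^{t-1},v\rangle=(1+|S_t|)\langle\Delta,v_0\rangle+\sum_{a\in S_t}\langle\Delta,v_a-v_0\rangle,$$
$$\langle\Delta,v_0\rangle=\sum_{a\in S_t}\langle f_{ta},v_0-v_a\rangle.$$
Hence (8) holds with $\sigma=O(\delta/\eta)$, and each load is at most $p$.

The loads can be raised to any common value $\ell\ge p$. At the end of an active step of leaf $a$, insert three steps that use only its link. First move the hub from $x$ to $P_{U_a}x$, with weight 1. Then keep it there, with the weight needed to reach the required load. Then move it back, with weight 1. These steps satisfy (8), because the form vanishes in the middle step and $\langle Q_{U_a}x,v_0\rangle=\langle Q_{U_a}x,v_0-v_a\rangle$. To leave room for the two unit weights, we require $\ell\ge p+2$.

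The resulting chain has cost
$$\kappa=O(p\delta^2/\eta^2)=O(\rho^{J-5}).$$
By the choice of $J$, we have $T\ge\rho^{J-6}$ and $\gamma T\ge\rho^{-J-6}$. For large $\gamma$, it follows that $\kappa\le1/42$, $T>42\kappa$, and
$$\ell:=\frac{\gamma T}{2(N-1)}\ge p+2.$$
Lemma 7 completes the proof. $\square$

### 3.3. Periods Independent of the Gain

The last theorem finds the number of agents at which the dependence on the gain begins. Its proof selects among several mirrors by using separated scales, as in Paszkiewicz (2012).

**Theorem 3.** *We have $\liminf_{\gamma\to\infty}T_N(\gamma)>0$ if and only if $N\le4$. Moreover, there is an absolute constant $\beta>0$ such that, for each $N\ge5$, $T_N(\gamma)\le\gamma^{-\beta}$ for all large $\gamma$.*

*Proof:* Theorem 1 covers $N\le4$. For $N\ge5$ we build a chain with two leaves.

Apply Lemma 6 with $\varepsilon=1/2$ and a small $\delta$. Put $x_t=(\xi_t,1)/\sqrt2\in E$, so that $x_0\perp x_p$ and $p\le4\delta^{-3/2}$. List the mirrors, extended by $\mathbb R$, as $V_1,\dots,V_K$. Define
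$$M_a=\delta^{-1}P_{V_a}+Q_{V_a},\qquad Z=\Big\{(x,w_1,\dots,w_K)\in E^{K+1}:x=\sum_lM_lw_l\Big\}.$$
Let $x^{(a)}\in Z$ have first component $x$, with $w_a=M_a^{-1}x$ and all other $w_l$ zero. If $x$ is a unit vector within $\delta$ of $V_a$, then $|w_a|\le\sqrt2\delta$.

For $v=(x,w)\in Z$, put $B_\pm v=(\delta^{\mp l}w_l)_{l=1}^K$. For $a\le b$, put
$$q_{ab}(v)=\delta^{2b}|B_+v|^2+\delta^{-2a}|B_-v|^2=\sum_l\big(\delta^{2(b-l)}+\delta^{2(l-a)}\big)|w_l|^2.$$
The coefficients of $|w_a|^2$ and $|w_b|^2$ lie in $[1,2]$. If $a=b$, all other coefficients are at least $\delta^{-2}$.

For a step with mirror $V_a$, move from $x_{t-1}^{(a)}$ to $x_t^{(a)}$, using the form $q_{aa}$. Since $\Delta=x_t-x_{t-1}$ is orthogonal to $V_a$, the inner product of this displacement with $v\in Z$ satisfies
$$\Big|\sum_l\langle M_l\Delta,w_l\rangle+\langle\Delta,w_a\rangle\Big|\le|\Delta|\Big(2|w_a|+\delta^{-1}\sum_{l\ne a}|w_l|\Big)=O(\delta)\sqrt{q_{aa}(v)}.$$
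When the mirror changes between $V_a$ and $V_b$, with $a<b$, move between $x_t^{(a)}$ and $x_t^{(b)}$ using $q_{ab}$. Only $w_a$ and $w_b$ change, each by $O(\delta)$.

We obtain a path in $Z$ with at most $2p$ steps, each of length $O(\delta)$. It satisfies the inequalities (8) with $\sigma=O(\delta)$ for forms
$$q_t(v)=\sum_\pm c_t^\pm|B_\pm v|^2,\qquad\delta^{2K}\le c_t^\pm\le\delta^{-2K}.$$

Put $\ell=\delta^{-4K-2}$ and $\eta_\pm^2=\ell^{-1}\sum_tc_t^\pm$. For small $\delta$ we have $\eta_\pm^2\le\delta^{2K}$. Hence $\eta_\pm\|B_\pm\|\le1$ and $\eta_\pm^2\le c_t^\pm$. In $Z\times E^K$, take
$$U_0=Z\times\{0\},\qquad U_\pm=\{(v,\eta_\pm B_\pm v):v\in Z\}.$$
Use the link weights $c_t^\pm/\eta_\pm^2$, so that both loads equal $\ell$. In terms of the $Z$-components $v_0,v_+,v_-$ of the three agents,
$$h_t=\sum_\pm c_t^\pm\big(\eta_\pm^{-2}|v_0-v_\pm|^2+|B_\pm v_\pm|^2\big).$$

Let all three $Z$-components follow the path. Then $h_t=q_t=O(\delta^2)$ at both ends of each step. For a step $d\in Z$, the inner product in (8) equals
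$$3\langle d,v_0\rangle+\sum_\pm\langle d,v_\pm-v_0\rangle+\sum_\pm\eta_\pm^2\langle B_\pm d,B_\pm v_\pm\rangle.$$
The bounds on $\eta_\pm$ give
$$q_t(v_0)\le2h_t,\qquad|v_\pm-v_0|^2\le h_t,\qquad\eta_\pm^2|B_\pm v_\pm|^2\le h_t.$$
So every term is $O(\delta)\sqrt{h_t}$, and we have a chain of cost $O(\delta^{1/2})$. Its hub endpoints have norms at least 1 and inner product $O(\delta^2)$.

Lemma 7 now applies with $T=\delta^{1/3}$ and $\gamma=2(N-1)\ell/T$. As $\delta$ decreases, $\gamma$ takes every large value. The claim follows with $\beta=1/(12K+8)$. $\square$

## 4. Numerical Example

The following example shows why we restricted attention to undirected networks. It uses the overwriting of fresh estimates by stale ones, an effect also illustrated by Mitra et al. (2020).

Let $\dot x=x$ be scalar, and let only the first of three agents measure $x$. Divide the period into three equal parts, with links $1\leftrightarrow2$, then $3\to2$, then $2\to3$. The averaged coupling matrix of agents 2 and 3 is
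$$\frac13\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.$$
Its least eigenvalue is $(3-\sqrt5)/6$, so the averaged observer converges for $\gamma\ge8$.

Put $q=e^{-\gamma T/3}$. The transition matrix of the two errors over one period is
$$e^T\begin{bmatrix}1&0\\1-q&q\end{bmatrix}\begin{bmatrix}q&1-q\\0&1\end{bmatrix}\begin{bmatrix}q&0\\0&1\end{bmatrix}.$$
This matrix is nonnegative, so its spectral radius is at least its last diagonal entry, $e^T(1-q+q^2)$. For $T=0.01$ and $\gamma=1500$, this exceeds $1.003$. For any fixed $T>0$, it exceeds 1 once $\gamma$ is large.

The period bound in Theorem 1 of Wang and Guay (2023) must therefore be allowed to depend on the gain, even for one fixed plant and one fixed sequence of digraphs.

## 5. Conclusion

We have studied the periods for which observer (2) converges on all undirected periodic networks with a given number of agents, plant norm and averaged observability margin. The best exponent of the gain that is valid for every number of agents is $1/2$. It can be approached with a number of agents that does not grow with the gain. A period independent of the gain is available exactly when there are at most four agents. The exact exponent for a given $N\ge5$, and the dependence of the safe period on the state dimension, are not determined here.
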